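# When Is the Greedy Selection of Flats Free of Traps?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Local Best-fit Flats (LBF) algorithm of Zhang, Szlam, Wang and Lerman selects $K$ flats from a list of candidates by exchanging one flat at a time. We ask for which energies $\sum_{x}\operatorname{dist}(x,\cup_jF_j)^p$ this search cannot get stuck. For $p=1$ it can stall on two clusters, even when both correct flats are in the list. For log-concave clusters we determine the critical exponent: traps first appear at $p=(1+o(1))\sqrt{\ln(3/2)/\ln K}$, in every dimension. Below this threshold, every stable configuration has energy at most $1+o(1)$ times that of fitting each cluster by its own best candidate. No assumption is made on angles, separation, noise level or cluster sizes. If $r$ flats may be exchanged at once, $3/2$ is replaced by $(2r+1)/(r+1)$. The main tool is a dimension-free estimate for the ratio between the distances from a random point to its second nearest and nearest flats.

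## 1 Introduction

Hybrid linear modeling, or subspace clustering, approximates data in $\mathbb R^D$ by a union of $K$ affine subspaces of dimension $d$, called $d$-flats. It is used, for example, to separate moving objects in video. For arbitrary data the best fit cannot be efficiently approximated within any factor unless P = NP, since it is NP-hard to decide whether $K$ lines cover a planar point set [10].

A common practical approach is to generate candidate flats and then choose among them by lowering an energy [7, 13]. LBF [13] fits its candidates to local neighborhoods. It then repeatedly replaces one of its $K$ current flats by the candidate that most reduces the $\ell_1$ energy. The theorem in [13] concerns the neighborhoods, and leaves the selection step unanalyzed. Its authors observe that this step only evaluates the energy, so that other energies can be substituted freely. This suggests our question: *which energy makes the greedy step safe?*

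For $d=0$ the answer is known. Exchanges give a constant-factor approximation for $K$-median [1], and for every fixed power $p\ge1$ of the distance [6]. These proofs use the triangle inequality, which fails for flats.

For $d\geq1$ the closest work is that of Lerman and Zhang [8]. In a spherically symmetric model with outliers, they show that the *global* minimizer of the $\ell_p$ energy recovers the subspaces when $p\le1$ and generically fails when $p>1$. They also point out that $p<1$ creates many local minima with respect to small perturbations. Wang, Liu, So and Balzano [12] prove convergence of the $K$-subspaces iteration from a good initialization, which they also construct. Like the analysis of sparse subspace clustering in [11], they assume uniform distributions on spheres and bounded affinities between the subspaces. We know of no earlier guarantee for exchanges of flats that holds from every initialization and for every arrangement.

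Our contributions are the following.

- We show that the least number of log-concave clusters on which the greedy step can be trapped is $(3/2)^{(1+o(1))/p^2}$ as $p\to0$. We also find the corresponding law for exchanges of $r$ flats.
- We show that the transition is abrupt. Below the threshold the approximation ratio is $1+o(1)$, and above it the ratio is infinite.
- We extend the positive result to finite samples and outliers, and bound the number of passes.

Section 2 describes the search and states the theorems. Section 3 discusses their limitations and some open questions. The proofs are in the Appendices.

## 2 The greedy step and its traps

### 2.1 The model and the algorithm

A probability measure is *log-concave* if it has a log-concave density on some affine subspace. Examples are Gaussians, uniform measures on convex sets, and their convolutions. We consider data distributed as
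$$\mu=\mu_0+\sum_{i=1}^K m_i\nu_i ,$$
where the clusters $\nu_i$ are log-concave probability measures, $m_i>0$, and the outliers $\mu_0$ form an arbitrary finite measure.

Let $\mathcal L$ be a finite list of $d$-flats. A *configuration* is a tuple $\mathcal F=(F_1,\dots,F_K)\in\mathcal L^K$, and its energy is
$$G(\mathcal F)=\int \operatorname{dist}(x,F_1\cup\dots\cup F_K)^p\,d\mu(x).$$

> **Algorithm 1** (the greedy step of [13], with exponent $p$)
>
> **Input:** $\mu$, $\mathcal L$, $p$ and any initial configuration $\mathcal F_0$.
>
> **Each pass:** choose $j\in\{1,\dots,K\}$ uniformly at random, and replace $F_j$ by a member of $\mathcal L$ that minimizes the resulting energy.
>
> **Output:** the configuration $\mathcal F_t$ after $t$ passes.

A configuration is *$r$-stable* if its energy cannot be lowered by changing at most $r$ entries. Thus Algorithm 1 makes no progress from a $1$-stable configuration.

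An instance is *clean* if $\mu_0=0$, the $\nu_i$ have densities on distinct $d$-flats, and all these flats belong to $\mathcal L$. The energy then vanishes exactly at the correct model. An *$r$-trap* is an $r$-stable configuration of positive energy in a clean instance.

**Example.** Take length measure on $[0,2]\times\{0\}$ and $[0,2]\times\{2\}$. Let $\mathcal L$ consist of the two correct lines and the vertical lines at $1/2$ and $3/2$. For $p=1$ the vertical pair has energy $1$. Exchanging one of them for a correct line gives energy $5/4$, so the vertical pair is a $1$-trap. The same computation gives a trap whenever $3^{p+1}\ge7$.

### 2.2 Choosing the exponent

Throughout, $r\ge1$ is fixed, $C$ denotes positive constants depending only on $r$, and
$$\lambda_r=\frac{2r+1}{r+1}.$$

**Theorem 1.** *There are $C,p_0>0$, depending only on $r$, such that the following hold for all $1\le d<D$ and $0<p\le p_0$.*

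*(a) If $p^2\ln K\le\ln\lambda_r-Cp\ln(1/p)$, then no clean instance with $K$ clusters has an $r$-trap.*

*(b) If $p^2\ln K\ge\ln\lambda_r+Cp\ln(1/p)$, then some clean instance with $K$ clusters has an $r$-trap. Its clusters can be taken of equal weight and uniform on congruent boxes.*

Consequently, as $K\to\infty$, the infimum of the exponents that admit an $r$-trap is
$$\sqrt{\frac{\ln\lambda_r}{\ln K}}+O\!\left(\frac{\ln\ln K}{\ln K}\right).$$

Here is an informal explanation of the square in $p^2$. Call the current flat with the least mean distance to a cluster its *anchor*. The other flats can lower the cost of that cluster by a factor of at most about $K^p$; a bound of this kind appears in [8]. Combined with the accounting of [1], this alone excludes traps only for $p\lesssim1/\ln K$.

However, removing a flat raises the cost of a point by a factor $\lambda$ only if the next flat is $s=\lambda^{1/p}$ times farther away. We show that, for flats other than the anchor, such points have total mass at most about $1/s$. They matter only when the cost of the rest of the cluster has been lowered by a factor $s$. This requires $K^p\gtrsim\lambda^{1/p}$.

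### 2.3 Noise, outliers and finite samples

For general instances we compare with an oracle that knows the clusters and gives each its best candidate. Set
$$G^*=\sum_{i=1}^K m_i\min_{L\in\mathcal L}\int\operatorname{dist}(x,L)^p\,d\nu_i,
\qquad
\omega=\int\max_{L\in\mathcal L}\operatorname{dist}(x,L)^p\,d\mu_0 .$$
We assume $\omega<\infty$. If the data lie in a set of diameter one that meets every candidate, then $\omega$ is at most the mass of the outliers.

**Theorem 2.** *There is $C$, depending only on $r$, with the following property. Let $0<p\le1/4$ and $\theta=Cp\ln(1/p)$, and suppose that*
$$\Delta:=\Big(1+\frac1r\Big)\big(\lambda_r-K^{p^2}-\theta\big)>0 .$$
*Put $\bar G=G^*+2(\theta G^*+\omega)/\Delta$.*

*(a) Every $r$-stable configuration satisfies $G(\mathcal F)\le\bar G$.*

*(b) If $r=1$, then Algorithm 1 satisfies*
$$\mathbb E\,G(\mathcal F_t)\le\bar G+\Big(1-\frac{\Delta}{2K}\Big)^tG(\mathcal F_0).$$

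*(c) Replace each $\nu_i$, in both $G$ and $G^*$, by the empirical measure of at least $n$ independent samples from it, where $n\ge C(KD/p)^3$. With probability at least $1-1/n$, statements (a) and (b) hold simultaneously for all lists, weights and outlier measures.*

In (c) the list may depend on the data, as it does in LBF. Theorem 1(a) is the case $G^*=\omega=0$.

Suppose that there are no outliers, that $K\to\infty$, and that $p^2\ln K=\kappa$ is fixed. If $\kappa<\ln\lambda_r$, every $r$-stable configuration has $G\le(1+O(p\ln(1/p)))\,G^*$. In units of distance this reads
$$G^{1/p}\le(\ln K)^{O(1)}(G^*)^{1/p}.$$
If $\kappa>\ln\lambda_r$, Theorem 1(b) shows that no multiple of $G^*$ bounds the energy of stable configurations.

#### 2.3.1 The complexity of Algorithm 1

The cost of a pass does not depend on $p$ once the powers of the point-to-candidate distances are stored. By Theorem 2(b), $\lceil 2K\Delta^{-1}\ln(1/\varepsilon)\rceil$ passes bring the expected energy below $\bar G+\varepsilon G(\mathcal F_0)$. The linear dependence on $K$ agrees with the empirical choice of $5K$ passes in [13].

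## 3 Conclusions and future work

For log-concave clusters, the greedy step of LBF is safe when the exponent is below $(1-o(1))\sqrt{\ln(3/2)/\ln K}$, and this constant is optimal. Small exponents, which create local minima for continuous descent [8], remove the traps for exchanges.

Our results concern selection from a given list. The quality of the list enters through $G^*$. In a noiseless model, one neighborhood per cluster that lies in the cluster and spans its flat makes $G^*=0$. We have not estimated $G^*$ for local best-fit flats of noisy data. We have also not optimized the constants, so the theorems do not prescribe a numerical exponent for small $K$.

Two questions seem natural. One is whether the threshold changes for spherically symmetric clusters on linear subspaces. The other is whether it changes when every flat is a candidate. The proof of Theorem 1(a) applies in that case, but the traps of Appendix B are verified only for a finite list.

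## Appendix A. Proof of Theorem 2

### A.1 Facts about log-concave measures

We use two published results.

*Dilation* [9, 5]. If $\nu$ is log-concave and $q(x)=\|Ax+b\|$, then for $u>0$ and $t\ge1$,
$$\nu(q>tu)\le\nu(q>u)^{(t+1)/2}. \tag{1}$$

*Localization* [4]. Let $\Omega$ be compact and convex, and let $\phi,\psi$ be bounded upper semicontinuous functions on $\Omega$. Suppose that $\int\phi\,d\xi\ge0$ implies $\int\psi\,d\xi\le0$ for every log-concave probability measure $\xi$ carried by a segment or a point of $\Omega$. Then the same implication holds for every log-concave probability measure on $\Omega$.

The distance to a flat has the form required in (1). If $a=\int q\,d\nu>0$, then for all $t>0$,
$$\nu(q>ta)\le2e^{-t/6},\qquad \nu(q\le ta)\le3t. \tag{2}$$
The first bound is (1) with $u=2a$. For the second, let $\beta=\nu(q\le u)>0$ and integrate (1) to get $a\le u+2u/\beta\le3u/\beta$.

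The first bound and Hölder's inequality give, for $0<p\le1$,
$$\int_Eq^p\,d\nu\le Ca^pm\,\ln^p(e+1/m)\qquad\text{whenever }\nu(E)\le m. \tag{3}$$

### A.2 The gap between the nearest flats

Fix one log-concave $\nu$ and flats $F_1,\dots,F_K$. Write $q_j=\operatorname{dist}(\cdot,F_j)$ and $a_j=\int q_j\,d\nu$. Number the flats so that $a_1=\min_ja_j$, which makes $F_1$ the anchor.

Let $f=\min_jq_j$. Let $f_{r+1}$ be the $(r+1)$-st smallest of the $q_j$, with $f_{r+1}=\infty$ if $K\le r$. Put
$$g=\min(f_{r+1},q_1)\ge f.$$
If at most $r$ flats other than the anchor are removed, the distance to the remaining flats is at most $g$.

**Lemma 1.** *For every $s\ge2$,*
$$\nu(g>sf)\le\frac{C\ln^2(Ks)}{s}.$$

*Proof.* We first reduce to $r=1$ by random thinning, as in [2]. Keep $F_1$, and keep each other flat independently with probability $1/2$. If $g(x)>sf(x)$, then at most $r$ flats lie within distance $sf(x)$ of $x$, and $F_1$ is not among them. With probability at least $2^{-r}$, a nearest one is kept and the rest of them are discarded. Then $x$ belongs to the corresponding event for the thinned family with $r=1$. By Fubini's theorem it suffices to treat that case.

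So let $r=1$. We may assume that $K\ge2$ and $a_1>0$, since otherwise $g=f$ almost everywhere. Put
$$e_j=q_j/a_j,\qquad M=6\ln(4Ks),\qquad\eta=2/s.$$
We may also assume that $s/M$ exceeds a large absolute constant, since otherwise the claim is trivial. In particular, $\eta M\le1/64$.

Let $\Omega$ be the intersection of $\{\max_je_j\le M\}$ with a large closed ball. It is compact and convex, and by (2) we can arrange $\nu(\Omega^c)\le1/s$. The conditional measure $\tilde\nu=\nu(\cdot\mid\Omega)$ is log-concave. By (3) with $p=1$,
$$\int e_j\,d\tilde\nu\ge1/2\qquad\text{for all }j. \tag{4}$$

The set $\Omega\cap\{g>sf\}$ is covered by the sets
$$E_j=\{x\in\Omega:\ sq_j<q_k\text{ for all }k\ne j\},\qquad j\ge2.$$
On $E_j$, comparison with $q_1$ gives $e_j<Ma_1/(sa_j)$. By (2), the indices with $a_j\ge Ka_1$ therefore contribute at most $3M/s$ in total.

Divide the other indices into at most $\lceil\log_2K\rceil$ classes, within each of which the $a_j$ differ by a factor of at most $2$. For $j$ in a class $J$, define
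$$u_j=\min\Big(M,\min_{k\in J\setminus\{j\}}e_k\Big),\qquad
A_j=\Omega\cap\{e_j\le\eta u_j\},\qquad
V_j=\Omega\cap\{e_j<u_j\}.$$
Then $E_j\subset A_j$, and the sets $V_j$, $j\in J$, are disjoint. We claim that
$$\tilde\nu(A_j)\le256\,\eta M\,\tilde\nu(V_j). \tag{5}$$
Given (5), each class contributes at most $512M/s$, and the lemma follows.

The set $A_j$ is closed and $V_j$ is relatively open. By (4) and localization, it suffices to prove (5) for a log-concave $\xi$ on a segment of $\Omega$ with $\int e_j\,d\xi\ge1/2$. A point mass of this kind gives no mass to $A_j$. We may thus assume that $\xi$ has a density on the segment and that $\xi(A_j)>0$.

Parametrize the segment by $t\in[0,1]$. Then $e_k(t)=\|tv_k+w_k\|$ for some vectors $v_k,w_k$, and
$$\|v_k\|\le e_k(0)+e_k(1)\le2M.$$
Hence $e_j$ and $u_j$ are $2M$-Lipschitz. Moreover $\|v_j\|\ge1/4$, because $e_j$ takes a value at least $1/2$ and a value at most $\eta M$.

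Let $t_0$ maximize $u_j$ over the points of the segment in $A_j$, and put $u=u_j(t_0)$. Every $t\in A_j$ satisfies
$$|t-t_0|/4\le e_j(t)+e_j(t_0)\le2\eta u.$$
In particular $u>0$, since $\xi(A_j)>0$. On the other hand, $|t-t_0|\le u/(8M)$ implies
$$e_j(t)\le(\eta+1/4)u<3u/4\le u_j(t).$$
With $\tau=1/(64\eta M)\ge1$, we therefore have on the segment
$$A_j\subset\{|t-t_0|\le8\eta u\},\qquad\{|t-t_0|\le\tau\cdot8\eta u\}\subset V_j.$$

By (1), $1-\xi(V_j)\le e^{-\tau\xi(A_j)/2}$. If $\xi(V_j)\le1/2$, this yields $\xi(A_j)\le4\xi(V_j)/\tau$, as required. If $\xi(V_j)>1/2$, then (2) gives
$$\xi(A_j)\le\xi(e_j\le\eta M)\le6\eta M\le12\,\eta M\,\xi(V_j).$$
This proves (5). ∎

### A.3 Loss and gain in one cluster

Let $L$ be one more flat, with distance function $q_L$ and mean distance $a_L$. Define
$$h=\begin{cases}\min(f,q_L)&\text{where }q_L\le q_1,\\ q_L&\text{where }q_L>q_1.\end{cases}$$
The current cost, the cost of $L$, the *loss* and the *gain* are
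$$c=\int f^pd\nu,\qquad c^*=\int q_L^p\,d\nu,\qquad \ell=\int(g^p-f^p)\,d\nu,\qquad\gamma=\int(f^p-h^p)\,d\nu.$$
Write $\gamma^+=\max(\gamma,0)$. Since $h\le q_L$,
$$c\le c^*+\gamma^+. \tag{6}$$
If $a_1>0$, then (2) and a union bound give $\nu(f\le a_1/(6K))\le1/2$. The same argument applies to the single flat $L$. Hence in all cases
$$c\ge a_1^pK^{-p}/12,\qquad c^*\ge a_L^p/12. \tag{7}$$

**Lemma 2.** *If $p\le1/4$ and $K^{p^2}\le2$, then*
$$\ell\le\big(K^{p^2}-1\big)\gamma^++Cp\ln(1/p)\,(c+c^*). \tag{8}$$

*Proof.* Put $s_0=p^{-5}$ and $s_1=K^ps_0$, and split the space into
$$T_0=\{g\le s_0f\},\qquad T_1=\{s_0f<g\le s_1f\},\qquad T_2=\{g>s_1f\}.$$
Since $\ln(Ks_1)\le Cp^{-2}$, Lemma 1 gives
$$\nu(T_1)\le Cp,\qquad\nu(T_2)\le CpK^{-p}.$$
For these values of $m$, the logarithmic factor in (3) is at most $(C/p)^p\le C$.

On $T_2$ we use $g\le q_1$. By (3) and (7),
$$\int_{T_2}g^p\,d\nu\le Cp\,a_1^pK^{-p}\le Cpc.$$
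On $T_0$ and $T_1$ we use $s_0^p\le1+Cp\ln(1/p)$ and $s_1^p=K^{p^2}s_0^p$. Together these give
$$\ell\le\big(K^{p^2}-1\big)\int_{T_1}f^p\,d\nu+Cp\ln(1/p)\,c.$$
It remains to show that $\int_{T_1}f^p\,d\nu\le\gamma^++Cpc^*$.

If $a_1\le p^{-2}a_L$, then (3) and (7) give
$$\int_{T_1}f^p\,d\nu\le Cp\,a_1^p\le Cp\,a_L^p\le Cpc^*.$$

If $a_1>p^{-2}a_L$, let $B=\{q_L>q_1\}$. By (2) and Markov's inequality,
$$\nu(B)\le\nu(q_1\le pa_1)+\nu(q_L>pa_1)\le4p.$$
We have $h\le f$ outside $B$, and $h\le q_L$ everywhere. Using (3) and (7) once more,
$$\gamma\ge\int_{T_1\cup B}(f^p-q_L^p)\,d\nu\ge\int_{T_1}f^p\,d\nu-Cpc^*.\qquad∎$$

### A.4 Proof of parts (a) and (b)

Fix a configuration $\mathcal F$. Let $L_i\in\mathcal L$ attain the $i$-th minimum in $G^*$. Choose an anchor for each cluster, and define $g_i,h_i,c_i,c_i^*,\ell_i,\gamma_i$ from $\nu_i$ and $L_i$ as above. The assumption $\Delta>0$ implies $K^{p^2}<2$. By (6) and (8), with a suitable constant in $\theta$,
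$$\ell_i\le\big(K^{p^2}-1+\theta\big)\gamma_i^++\theta c_i^*. \tag{9}$$

We use the test exchanges of Arya et al. [1], in the form given in [6], modified to skip clusters without gain. Call cluster $i$ *active* if $\gamma_i>0$. Call an entry of $\mathcal F$ *free* if it is not an anchor.

To an anchor shared by $k\ge1$ clusters, allot $k-1$ free entries. This uses each free entry exactly once. For each such group, define weighted exchanges as follows.

- If $k\le r$ and all $k$ clusters are active, replace the anchor and its free entries by the $k$ flats $L_i$, with weight $1$.
- If $k\le r$ and some cluster is inactive, insert the $L_i$ of the active clusters in place of equally many of the free entries, with weight $1$.
- If $k>r$, then for each active cluster and each of the $k-1$ free entries, replace that entry by $L_i$, with weight $1/(k-1)$.

We say that an exchange *serves* the clusters for which it inserts a flat. Active clusters are served with total weight $1$, and inactive ones are never served. Each entry is removed with total weight at most $1+1/r$. An exchange removes at most $r$ entries, and it removes the anchor of a cluster only when it serves that cluster.

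Let $j(x)$ index a flat nearest to $x$. Consider an exchange that removes the index set $R$, and let $f'$ be the new distance function. We claim that
$$f'^{\,p}\le\mathbf 1_{\{j(x)\in R\}}\,(g_i^p-f^p)+
\begin{cases}h_i^p&\text{if $i$ is served},\\ f^p&\text{otherwise.}\end{cases} \tag{10}$$
Always $f'\le f_{r+1}$, and $f'\le f$ when $j(x)\notin R$. If $i$ is not served, its anchor remains, so $f'\le g_i$ and (10) follows.

If $i$ is served, then $f'\le q_{L_i}$. This proves (10) at points that are closer to the anchor than to $L_i$. At the other points, $h_i=\min(q_{L_i},f)$ and
$$f'\le\min(q_{L_i},f_{r+1})=\min(q_{L_i},g_i).$$
There (10) follows from $\min(q_{L_i},g_i)^p-\min(q_{L_i},f)^p\le g_i^p-f^p$.

The cost of an outlier $x$ increases only if $j(x)\in R$, and then by at most $\max_L\operatorname{dist}(x,L)^p-f(x)^p$. Put $G_0=\int f^p\,d\mu_0\le\omega$. Let $\Sigma$ be the weighted sum of the decreases in energy over all test exchanges. Integrating (10), and then using (9) and (6), we get
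$$
\begin{aligned}
\Sigma&\ge\sum_im_i\Big(\gamma_i^+-\big(1+\tfrac1r\big)\ell_i\Big)-2(\omega-G_0)\\
&\ge\Delta\sum_im_i\gamma_i^+-2\theta G^*-2(\omega-G_0)\\
&\ge\Delta\big(G(\mathcal F)-G_0-G^*\big)-2\theta G^*-2(\omega-G_0)\\
&\ge\Delta\big(G(\mathcal F)-\bar G\big).
\end{aligned}
$$
Here we used $\Delta=1-(1+1/r)(K^{p^2}-1+\theta)\le1$. If $\mathcal F$ is $r$-stable, then $\Sigma\le0$, which proves (a).

For $r=1$, let $\delta_j\ge0$ be the decrease obtained by the best replacement of $F_j$. Then $\Sigma\le2\sum_j\delta_j$. The expected decrease in one pass is thus at least $\Delta(G(\mathcal F)-\bar G)/(2K)$. Iterating proves (b).

### A.5 Proof of part (c)

Section A.4 used log-concavity only through (8). It therefore suffices to prove (8), with a larger constant, for the empirical measure $\hat\nu$ of $n$ samples from one cluster $\nu$, uniformly over $F_1,\dots,F_K,L$. Anchors are still defined by $\nu$.

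Write $x=\bar x+\Gamma^{1/2}y$, where $\bar x$ and $\Gamma$ are the mean and covariance of $\nu$, and $y$ lies in the range of $\Gamma$. Let $q=\|Ax+b\|$ have mean $a$. By (2),
$$q(\bar x)^2+\|A\Gamma^{1/2}\|_{\mathrm{HS}}^2=\int q^2d\nu\le Ca^2,$$
so $q(x)\le Ca(1+\|y\|)$. Now apply (2) to $\|y\|$, whose mean is at most $\sqrt D$. Outside a single set of $\nu$-measure at most $n^{-3}$, all such $q$ satisfy $q\le\Lambda a$, where $\Lambda=C\sqrt D\ln n$. With probability at least $1-n^{-2}$, no sample falls in this set.

For $\varphi\in\{f,g,h,q_L\}$, the set $\{\varphi>t\}$ is a fixed Boolean combination of at most $K+2$ quadratic inequalities. By Sauer's lemma, these sets cut out at most $S=4(n+1)^{3D^2(K+2)}$ subsets of any $n$ points. The Vapnik–Chervonenkis inequality [3, Theorem 12.5] bounds the probability of a uniform deviation greater than $\varepsilon$ by $8Se^{-n\varepsilon^2/32}$. Hence, with probability at least $1-n^{-2}$, the measures $\nu$ and $\hat\nu$ of all these sets differ by at most $CD\sqrt{K\ln n/n}$.

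If $\varphi\le q$, integration over $t$ now gives
$$\Big|\int\varphi^p\,d(\hat\nu-\nu)\Big|\le Ca^p\Big(\Lambda^pD\sqrt{\frac{K\ln n}{n}}+\frac1n\Big)\le\frac{p\,a^pK^{-p}}{12}.$$
For the last step, note that $K^p$ times the bracket is at most $CK^{3/4}D^{9/8}n^{-3/8}$, because $p\le1/4$, and use $n\ge C(KD/p)^3$.

We have $f,g\le q_1$ and $h\le q_L$. By (7), the integrals of $f^p$ and $g^p$ change by at most $pc$, and those of $h^p$ and $q_L^p$ by at most $pc^*$. Marking empirical quantities by hats, we obtain
$$\hat\ell\le\ell+2pc,\qquad\gamma^+\le\hat\gamma^++p(c+c^*),\qquad c+c^*\le2(\hat c+\hat c^*).$$
These imply (8) for $\hat\nu$. The failure probability over all clusters is at most $2K/n^2\le1/n$. ∎

## Appendix B. Proof of Theorem 1(b)

It suffices to treat $d=1$ and $D=2$. For the general case, multiply the clusters by $[0,1]^{d-1}$ and the lines by $\mathbb R^{d-1}$, and embed the result in $\mathbb R^D$.

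Let $p$ be small in terms of $r$. Let $N$ be the least multiple of $r$ with $N^p\ge p^{-2}$, and put
$$Q=\Big(1+\frac1r\Big)N,\qquad\varepsilon=p\,\lambda_r^{-1/p},\qquad\sigma=\frac{p\varepsilon}{N},\qquad\delta=\sigma(p\varepsilon)^{1/p}.$$

We use coordinates in which $(t,y)$ denotes the Euclidean point $(t/\sigma,y)$. The distance to the vertical line $t=t_0$ is then $|t-t_0|/\sigma$. The distance to a line with slope in $[0,1]$ lies between one half of the vertical distance and the vertical distance itself.

**The main clusters.** For $1\le i\le Q$ and $0\le k\le r$, let
$$z_{ik}=4Ni\,(1,1)+8N^2k\,(N,1),\qquad S_{ik}=\{z_{ik}+(u,0):|u|\le N\}.$$
Give $S_{ik}$ the measure $du/(2N\varepsilon)$, and let $L_{ik}$ be the horizontal line containing it. Distinct centers $z_{ik}$ differ by at least $4N$ in each coordinate.

**The wrong lines.** For $0\le j<N$ and $0\le k\le r$, let $H_{jk}$ be the line of slope $1$ through the points $z_{ik}+(j,0)$. For $1\le i\le Q$, let $P_i$ be the line of slope $1/N$ through the points $z_{ik}+(0,2)$. There are
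$$(r+1)N+Q=(r+1)Q$$
of these lines, as many as there are main clusters.

From the point $z_{ik}+(u,0)\in S_{ik}$, the vertical distances are:

- $|u-j|$ to $H_{jk}$;
- $2+u/N\in[1,3]$ to $P_i$;
- at least $N$ to $H_{jk'}$ for $k'\ne k$, to $P_{i'}$ for $i'\ne i$, and to $L_{i'k'}$ for $(i',k')\ne(i,k)$.

**The screens.** In the parameter $u$, define the windows
$$W_j=[j-\varepsilon,j+\varepsilon]\quad(0\le j<N),\qquad W_*=[-N,-N+pN\varepsilon].$$
Each $W_j$ has mass $1/N$, and $W_*$ has mass $p/2$. Let $U$ consist of the points of $[-N,N]$ at distance at least $p\varepsilon$ from all windows. It has mass at most $1/\varepsilon$. The points in neither $U$ nor a window have mass at most $2p$.

Choose at most $4N/\delta$ points of $U$ such that every point of $U$ is within $\delta$ of one of them. Through the corresponding points of every $S_{ik}$ draw vertical lines, which we call *screens*. Every point of $U$ is within Euclidean distance $(p\varepsilon)^{1/p}$ of a screen. Every screen is at distance at least $p\varepsilon/\sigma=N$ from every window.

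Let $\mathcal F$ consist of the $H_{jk}$, the $P_i$ and the screens. Let $\mathcal L$ consist of these lines and the $L_{ik}$. Each screen will carry one further cluster, placed at the end of the proof. Under $\mathcal F$, each main cluster has energy at most
$$\varepsilon^p+3\,(p/2+2p)+p\le\varepsilon^p+9p. \tag{11}$$

**Exchanges that keep the screens.** An exchange that changes the set of lines deletes a nonempty set $R$, with $|R|\le r$, and inserts at most $|R|$ of the lines $L_{ik}$. Call a main cluster *unserved* if its own line is not inserted.

No point of an unserved cluster gets closer to the configuration. Indeed, its old distance was at most $3$, and the inserted lines are at least $N/2$ away. By (11), the total gain on the served clusters is at most $|R|(\varepsilon^p+9p)$. Suppose that $R$ contains no screen.

First assume that $P_i\in R$ for some $i$. One of the $r+1$ clusters $S_{i0},\dots,S_{ir}$ is unserved. On its window $W_*$, the distance rises from at most $3$ to at least $N/4$. The resulting loss is at least
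$$\frac p2\big((N/4)^p-3\big)\ge\frac1{8p}-\frac{3p}2,$$
which exceeds the total gain for small $p$.

Otherwise $R$ consists of lines $H_{jk}$. For each of them, at least $Q-r$ of the clusters $S_{1k},\dots,S_{Qk}$ are unserved. On their windows $W_j$, the distance rises from at most $\varepsilon$ to at least $1/4$. Different members of $R$ correspond to different windows. Since $1/N\le p$, the net increase in energy per deleted line is at least
$$
\begin{aligned}
\frac{Q-r}{N}\big(4^{-p}-\varepsilon^p\big)-\varepsilon^p-9p
&\ge\Big(1+\frac1r\Big)\big(1-\lambda_r\varepsilon^p\big)-Cp\\
&=\Big(1+\frac1r\Big)\big(1-p^p\big)-Cp .
\end{aligned}
$$
This is positive for small $p$, because $1-p^p\sim p\ln(1/p)$.

**The remaining clusters.** We have proved finitely many strict inequalities. They persist if the screens are tilted slightly, so that no screen is parallel to another line of $\mathcal L$.

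On each screen place a uniform segment with the same Euclidean length and mass as the main clusters. These new clusters cost nothing while the screens are present. Place them so far out that deleting any screen costs more than the whole energy of $\mathcal F$. The instance is now clean, and $\mathcal F$ is an $r$-trap.

The number of clusters is at most $(r+1)Q(1+4N/\delta)\le CN^2/\delta$. Its logarithm is therefore at most
$$C+3\ln N+\Big(1+\frac1p\Big)\ln\frac1{p\varepsilon}\le\frac{\ln\lambda_r}{p^2}+\frac Cp\ln\frac1p .$$
Every larger $K$ is obtained by drawing more screens through $U$. ∎

**Remark.** The wrong lines can themselves be local best-fit flats. Put outliers of very small mass on a short piece of each of them, away from the other data. Each wrong line then fits some neighborhood exactly. Since all the inequalities above are strict, $\mathcal F$ remains $r$-stable.
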